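# Evolution Strategies with Slow Covariance Matrix Adaptation and Large Populations on the Noisy Parabolic Ridge: The Critical Noise Exponent Is Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the long term behaviour of the $(\mu/\mu,\lambda)$-CMA-ES, with both search paths and cumulative step length adaptation, on the noisy parabolic ridge. All results concern the stochastic algorithm in finite dimension. For slow covariance learning, large populations, and damping proportional to $\mu$, noise-free progress is shown to be exponential, at a rate given to leading order in closed form. The squared distance from the ridge axis grows at that same rate. The behaviour persists with positive probability if the noise strength grows subquadratically with the distance from the axis. If the noise strength is positive on the axis and grows at least quadratically, then the strategy almost surely converges prematurely. This last result holds for any population size and damping, provided that a certain Lyapunov exponent is nonzero. That condition is verified for $\mu<\lambda/2$ and slow covariance learning.

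**Keywords:** Evolution strategies, covariance matrix adaptation, noise, ridge functions, premature convergence

## 1. Introduction

Evolution strategies optimise functions $f:\mathbb R^N\to\mathbb R$ by ranking normally distributed candidate solutions. In the CMA-ES [10, 11], the rankings control both the overall step length and the covariance matrix of the mutations. Ridge functions are a natural test for such a mechanism. They reward long steps in one direction and penalise them in all others, and they are a standard argument for the use of nonisotropic mutations [16].

For isotropic mutations, progress on ridges has been calculated in high-dimensional approximations by Oyman and Beyer [13], Beyer [4], and Arnold and MacLeod [3]. Arnold and Beyer [2] include both noise and cumulative step length adaptation. They find that progress on the parabolic ridge is at best linear in time, and that noise is most restrictive when its strength grows faster than the square of the distance from the ridge axis. They close by asking how noise affects covariance matrix adaptation. Their expectation is that the CMA-ES learns to combine long axial with short lateral steps, and that superquadratic noise is where this pays off most.

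Rigorous work has dealt with other situations. Chotard, Auger, and Hansen [7] treat cumulative step length adaptation on linear functions. Touré, Auger, and Hansen [15] prove linear behaviour of isotropic strategies without cumulation. Akimoto [1] and Shir and Yehudayoff [14] relate the selected covariance matrix to the inverse Hessian of a convex quadratic function, and Gissler [8] proves linear convergence of the CMA-ES on ellipsoidal functions. None of this covers noise, and none of it covers the ridge, which has neither an optimiser nor an invertible Hessian.

This paper addresses the question of Arnold and Beyer with three results.

1. *Exponential progress.* Let covariance learning be slow and predominantly of rank $\mu$, the population large, and the damping proportional to $\mu$. Without noise, progress is then exponential from any initial state, at a rate that is explicit to leading order. However, the strategy does not stay close to the axis. Its squared distance from the axis grows as fast as its axial step length (Theorem 1). Under subquadratic noise it almost surely either behaves in the same way or converges prematurely, and both outcomes have positive probability (Theorem 2).

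2. *The axis cannot be tracked closely.* Let a Lyapunov exponent $\chi$ of the covariance matrix update be nonzero, as it is for $\mu<\lambda/2$ and slow learning. Then no step length rule can make both the lateral extent of the search and its square asymptotically negligible compared with the fitness signal while selection becomes noise-free (Theorem 3). The reason is that the direction of the axis is learnt only while lateral deviations affect the ranking.

3. *Failure from quadratic noise onwards.* If $\chi\ne0$ and the noise strength is positive on the axis and grows at least quadratically (and at most polynomially), then the search point almost surely converges to a finite point, however weak the noise is (Theorem 4).

For noise strength $\zeta(1+R^\beta)$ at distance $R$ from the axis, and for the settings in item 1 with a limiting truncation ratio below $1/2$, exponential progress thus has positive probability if and only if $\beta<2$. In the long run, the case in which covariance matrix adaptation was expected to help most is one in which it fails.

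Several ingredients have precedents. The undirected wandering of the mutation strength under strong noise is discussed by Beyer and Arnold [5], and the loss of variance under random selection is a familiar form of genetic drift. The use of the Carbery–Wright inequality to couple two runs of an evolution strategy appears in [9]. The exponential drift estimates are in the manner of Hajek [17], and Theorem 3 is in the spirit of Furstenberg and Kifer's work on random matrix products [18].

Section 2 describes the strategy and collects facts about selection. Section 3 treats the noise-free ridge, and Section 4 the noisy one. Section 5 discusses the scope of the results.

## 2. Preliminaries

This section defines the strategy, expresses the ridge in the coordinates in which mutations are generated, and proves two lemmas on truncation selection.

### 2.1. The $(\mu/\mu,\lambda)$-CMA-ES

The parameters are $N\ge2$, $1\le\mu<\lambda$, cumulation parameters $c_\sigma,c_c\in(0,1]$, a damping $D>0$, and learning rates $c_1,c_\mu\ge0$ with $\eta=c_1+c_\mu\in(0,1)$. The state consists of a search point $x$, a mutation strength $\sigma>0$, a positive definite matrix $C$, and search paths $s$ and $p$. With primes indicating the next state, one iteration is as follows.

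1. Generate offspring $y^{(i)}=x+\sigma C^{1/2}z^{(i)}$, $i=1,\dots,\lambda$, with independent standard normal vectors $z^{(i)}$.

2. Select the $\mu$ offspring with the largest measured fitness. Let $m$ and $Z$ be the averages of $z^{(i)}$ and of $z^{(i)}z^{(i)\mathrm T}$ over the selected offspring.

3. Set $x'=x+\sigma C^{1/2}m$.

4. Set
$$s'=(1-c_\sigma)s+\sqrt{\mu c_\sigma(2-c_\sigma)}\,m,\qquad p'=(1-c_c)p+\sqrt{\mu c_c(2-c_c)}\,C^{1/2}m .$$

5. Set $C'=(1-\eta)C+c_1p'p'^{\mathrm T}+c_\mu C^{1/2}ZC^{1/2}$ and
$$\sigma'=\sigma e^{\tau},\qquad \tau=\frac{\|s'\|^2-N}{2DN}.\tag{1}$$

This is the CMA-ES with equal recombination weights and with the squared length rule used in [2]. The initial state is arbitrary subject to $c_1pp^{\mathrm T}\preceq C$. That condition holds for $p=0$ and after every iteration.

Subscripts $t$ denote time, and $\Delta$ denotes the change in one step. The variables $W_t=\mu^{-1}\sum_{i=1}^\lambda\|z_t^{(i)}\|^2$ are independent and identically distributed, and $\|m\|^2\le\operatorname{tr}Z\le W$ for any selection. With $v=C^{-1/2}p$ and $\tilde v=C^{-1/2}p'$, convexity gives
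$$\|s'\|^2\le(1-c_\sigma)\|s\|^2+2\mu\|m\|^2,\qquad\|\tilde v\|^2\le(1-c_c)\|v\|^2+2\mu\|m\|^2.\tag{2}$$

The letter $K$ stands for finite constants that do not depend on state or time and may change from line to line. Lévy's zero-one law is used in the following form: an event is null if, on that event, its conditional probability given the past is infinitely often below some constant smaller than one.

### 2.2. The Noisy Parabolic Ridge

Let $P$ delete the first coordinate of a vector, and let $q=2d/N>0$. The task is to maximise
$$f(x)=x_1-\tfrac q2\|Px\|^2 .$$
The measured fitness of $y$ is $f(y)+\sigma_\epsilon(\|Py\|)z_\epsilon$, with an independent standard normal $z_\epsilon$ for each evaluation. Noise is called *regular with exponent* $\beta\ge0$ if $\sigma_\epsilon\ge0$ is nondecreasing, is positive for $R>0$, and satisfies $\sigma_\epsilon(uR)\le u^\beta\sigma_\epsilon(R)$ for $u\ge1$. The uniform, quadratic, and cubic models of [2] are regular, and so are their sums.

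With $A=\sigma C^{1/2}$, the fitness advantage of a mutation $z$ is
$$F(z)=f(x+Az)-f(x)=g\cdot z-\tfrac12z^{\mathrm T}Hz,\qquad g=A\nabla f(x),\quad H=qAP^{\mathrm T}PA .$$
The vector $k=A^{-1}e_1$ represents the ridge axis and satisfies $Hk=0$ and $g\cdot k=1$. Define
$$h=\operatorname{tr}H,\quad S=\|g\|+h,\quad R=\|Px\|,\quad r=R+\sqrt{h/q},\quad\vartheta=\sigma_\epsilon(r)/S .$$
Here $h/q$ is the total lateral variance of the mutations, $S$ the signal strength, $r$ the lateral extent of the search, and $\vartheta$ the noise-to-signal ratio.

Let
$$G=(1-\eta)I+c_1\tilde v\tilde v^{\mathrm T}+c_\mu Z .$$
As $C'=C^{1/2}GC^{1/2}$, there is an orthogonal matrix $O$ with $A'=e^\tau AG^{1/2}O$. Therefore
$$\begin{aligned}g'&=e^{\tau}O^{\mathrm T}G^{1/2}(g-Hm),&H'&=e^{2\tau}O^{\mathrm T}G^{1/2}HG^{1/2}O,\\ k'&=e^{-\tau}O^{\mathrm T}G^{-1/2}k,&v'&=O^{\mathrm T}G^{-1/2}\tilde v.\end{aligned}\tag{3}$$

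### 2.3. Some Results on Truncation Selection

Fix $\alpha\in(0,1)$. For a nonzero pair $(g,H)$ with $H$ positive semidefinite, let $\mathcal K$ be the superlevel set of $F$ that has standard Gaussian measure $\alpha$. Write
$$\bar m=\mathrm E[z\mid z\in\mathcal K],\qquad\bar Z=\mathrm E[zz^{\mathrm T}\mid z\in\mathcal K],\qquad \mathrm{err}=\|m-\bar m\|+\|Z-\bar Z\|.$$

LEMMA 1.

*(a) $\bar m$ and $\bar Z$ are continuous functions of $(g,H)/S$, which ranges over a compact set. Under noise-free selection with $\mu=\lfloor\alpha\lambda\rfloor$, $\mathrm E[\mathrm{err}^2]\to0$ as $\lambda\to\infty$, uniformly in $(g,H)$.*

*(b) $F(\bar m)\ge0$, with strict inequality if $g\ne0$, and $\|g-H\bar m\|^2\le\|g\|^2-\|H\bar m\|^2$. If $He=0$ and $g\cdot e=0$, then $\bar m\cdot e=0$.*

*(c) If $g=0$, then $\bar m=0$, and $\bar Z$ is diagonal in an eigenbasis of $H$. Write $1-\nu_j$ for the entry belonging to eigenvalue $h_j$. Then $\nu_j=0$ if $h_j=0$, and $\nu_i>\nu_j$ if $h_i>h_j$.*

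*Proof.* (a) The distribution of $F(z)$ has no atoms and has connected support. Its quantiles are thus continuous in $(g,H)$, and dominated convergence proves continuity. The set of selected samples and the set of samples in $\mathcal K$ are nested, and their sizes differ by $O(\sqrt\lambda)$ in $L^2$. By the Cauchy–Schwarz inequality, the samples in the difference contribute $o(1)$ in $L^2$ to $m$ and $Z$. What remains are averages of independent variables with uniformly bounded variances.

(b) Work in an eigenbasis of $H$ and fix all coordinates but $z_j$. If $h_j>0$, the section of $\mathcal K$ is an interval centred at $g_j/h_j$, and the Gaussian mean over it lies between zero and the centre. If $h_j=0$, it is a half-line in the direction of $g_j$, or else $g_j=0$ and $z_j$ is unconstrained. Hence $h_j\bar m_j^2\le g_j\bar m_j$, and $g_j\bar m_j>0$ if $g_j\neq0$. The claims follow.

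(c) The set $\mathcal K$ is symmetric in each coordinate and does not constrain those with $h_j=0$. Let $z^*$ be $z$ with coordinates $i$ and $j$ exchanged. Then
$$2\alpha(\nu_i-\nu_j)=\mathrm E\big[(z_j^2-z_i^2)\,(1_{\mathcal K}(z)-1_{\mathcal K}(z^*))\big].$$
For $h_i>h_j$ the integrand is nonnegative, and it is positive with positive probability. ∎

If $g=0$ and $H$ has rank $N-1$ with equal nonzero eigenvalues, the corresponding $\nu_j$ all equal
$$\nu=1-\frac{\Pr[\chi^2_{N+1}\le x_\alpha]}{\alpha}>0,\qquad\text{where }\Pr[\chi^2_{N-1}\le x_\alpha]=\alpha .\tag{4}$$

Selection of the $\mu$ offspring with the largest first coordinates is called *axial*. Given the state, let $\omega$ be the probability that the selected set differs from the noise-free one, and $\omega^{\rm ax}$ the probability that it differs from the axial one.

LEMMA 2. *For fixed parameters, and for regular noise or none, $\omega\le K\vartheta^{1/3}$ and $\omega^{\rm ax}\le K(\vartheta+r^2/S)^{1/3}$.*

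*Proof.* The inequality of Carbery and Wright [6] states that a nonzero polynomial $Q$ of degree at most two in Gaussian variables satisfies $\Pr[|Q|\le u\,\mathrm E[Q^2]^{1/2}]\le K\sqrt u$. Each difference $F(z^{(i)})-F(z^{(j)})$ has variance at least $S^2/K$. All such differences thus exceed $uS$ in modulus, except with probability $K\sqrt u$.

As $\|Py^{(i)}\|\le r(1+\|z^{(i)}\|)$, the noise terms have expected modulus at most $K\sigma_\epsilon(r)$. Hence $\omega\le K\sqrt u+K\vartheta/u$, and $u=\vartheta^{2/3}$ gives the first bound. The second follows in the same way from $\mathrm E|F(z)-Ae_1\cdot z|\le Kr^2$. ∎

## 3. The CMA-ES on the Noise-Free Parabolic Ridge

This section determines the growth rates of the fitness, the step lengths, and the distance from the ridge axis. The underlying mechanism is simple. Selection shrinks the lateral variances in $C$ at rate $\eta\nu$. Cumulative step length adaptation keeps the lateral variance of the mutations comparable to their axial standard deviation. Both must then grow at rate $\eta\nu$.

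### 3.1. Distance from the Ridge Axis and Progress Rate

The elongation of $C$ along the axis is measured by $L=-\ln(h\|k\|^2)$, which does not depend on $\sigma$.

THEOREM 1. *Fix $N\ge2$, $\alpha\in(0,1)$, $c_\sigma,c_c\in(0,1]$, $\delta>0$, and $\varepsilon\in(0,1/2]$. There is $\eta_0>0$, and for each $\eta\in(0,\eta_0]$ there is $\lambda_0$, with the following property. Let*
$$\lambda\ge\lambda_0,\qquad\mu=\lfloor\alpha\lambda\rfloor,\qquad D=\frac{\mu}{2N\delta},\qquad c_1\le\frac{2\eta}\mu,$$
*and put $\gamma=\eta\nu$, with $\nu$ from Eq. (4). Without noise, the following hold for every $d>0$ and every initial state.*

*(a) Almost surely, all limit points of $L_t/t$ lie in $[(1-\varepsilon)\gamma,(1+\varepsilon)\gamma]$.*

*(b) Almost surely, the squared distance $R_t^2$, the signal strength $S_t$, the axial standard deviation $\|A_te_1\|$, and every eigenvalue of the lateral covariance matrix $\sigma_t^2PC_tP^{\mathrm T}$ are of the form $\exp(L_t+O(\ln t))$. Moreover, $|f(x_t)|\le\exp(L_t+O(\ln t))$.*

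*(c) There is $c_*>0$ such that $\liminf_{t}\Pr[f(x_t)\ge c_*e^{L_t}]\ge1-\varepsilon$. Almost surely, $f(x_t)\ge c_*e^{L_t}$ for infinitely many $t$.*

The proof takes up the rest of the section. Constants do not depend on $\lambda$ unless stated otherwise.

### 3.2. A Drift Inequality

Let $h_1,\dots,h_{N-1}$ be the nonzero eigenvalues of $H$. They are the eigenvalues of $q\sigma^2PCP^{\mathrm T}$, and by Cramer's rule their product is $q^{N-1}(\det A)^2\|k\|^2$. Four quantities need to be controlled:
$$\Pi=\frac{\|s\|^2+\|v\|^2}\mu,\qquad w=\frac{\|g\|}h,\qquad Y=\sum_{j=1}^{N-1}\ln\frac{h}{(N-1)h_j},\qquad B=\ln(h\|k\|).$$
Here $Y\ge0$, with equality only if the $h_j$ are equal, and $g\cdot k=1$ implies $w\ge e^{-B}$. With $\hat k=k/\|k\|$, Eq. (3) yields
$$\begin{aligned}\Delta L&=-\ln\frac{\operatorname{tr}HG}h-\ln\hat k^{\mathrm T}G^{-1}\hat k,\\ \Delta Y&=(N-1)\ln\frac{\operatorname{tr}HG}h-\ln\det G-\ln\hat k^{\mathrm T}G^{-1}\hat k,\\ \Delta B&=\tau+\ln\frac{\operatorname{tr}HG}h+\frac12\ln\hat k^{\mathrm T}G^{-1}\hat k .\end{aligned}\tag{5}$$

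Let $c=\min(c_\sigma,c_c)/2$, and assume $\delta N/\mu\le\eta\le c$. Then $G\succeq I/2$. On that set, the logarithms in Eq. (5) are Lipschitz functions of $G$ that vanish at $I$. Put $\Omega=1+\Pi+\operatorname{tr}Z$. As $\tau=\delta(\|s'\|^2-N)/\mu$, Eqs. (2) and (3) give
$$\Pi'\le(1-c)\Pi+6\|m\|^2,\qquad\|G-I\|\le K\eta\Omega,\qquad-\eta\le\tau\le\delta\Pi',\tag{6}$$
$$w'\le e^{-\tau+K\eta\Omega}\,\|g-Hm\|/h.\tag{7}$$

For constants $\Pi_*,a_1,a_2,a_3\ge1$ to be chosen, set
$$Q_1=(\Pi-\Pi_*)^+,\quad Q_2=(\ln w)^+,\quad Q_3=(Y-1)^+,\quad Q_4=B^+,$$
$$U=a_1Q_1+a_2Q_2+a_3Q_3,\qquad V=U+Q_4 .$$
A block of $T$ steps is called *typical* if $\mathrm{err}\le\varepsilon_1$ in each of them. Let $\Xi=\sum_{t<T}(1+W_t)$. Let $\xi=0$ for a typical block and $\xi=K_*\Xi$ otherwise.

LEMMA 3. *In the setting of Theorem 1 and for sufficiently small $\eta$, the constants $T$, $\varepsilon_1$, $\Pi_*$, $a_i$, $K_*$, and a constant $V_*$ can be chosen such that for all large $\lambda$, for every state, and however the offspring are selected,*
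$$V_T\le\max(V_0-1,V_*)+\xi,\tag{8}$$
$$|L_T-L_0-\gamma T|\le\varepsilon\gamma T/2+U_0-U_T+\xi.\tag{9}$$

*Proof.* With the $\nu_j$ that Lemma 1(c) assigns to $(0,H)$, define
$$\bar\nu=\sum_j\frac{h_j\nu_j}h,\qquad\Gamma=(N-1)\bar\nu-\sum_j\nu_j=\sum_{i<j}\frac{(h_i-h_j)(\nu_i-\nu_j)}h .$$
Both are continuous on the closed simplex of the ratios $h_j/h$, and $\Gamma>0$ except at its centre. Choose $y\in(0,1/2]$ such that $Y\le2y$ implies $|\bar\nu-\nu|\le\varepsilon\nu/8$ and $h_j\ge h/2N$ for all $j$. By compactness there is $\Gamma_*>0$ such that $\Gamma\ge\Gamma_*$ whenever $Y\ge y$.

Next take $\varepsilon'>0$ small compared with $\Gamma_*$ and $\varepsilon\nu$. By Lemma 1(a) there is a positive $w_*\le\min(\varepsilon',1/2)$ such that
$$w\le2w_*\quad\text{implies}\quad\|\bar m\|+\|\bar Z(g,H)-\bar Z(0,H)\|\le\varepsilon'.$$
By Lemma 1(b) and compactness, there is $m_*>0$ with $\|\bar m\|\ge m_*$ whenever $w\ge w_*$.

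The remaining constants are chosen in this order: $\eta\le\varepsilon'$ small, $\varepsilon_1=\min(\eta w_*,m_*/2)$, $T$ large, and a threshold $B_*$ large. Assume $\mu\ge1/\varepsilon_1$. Steps 1 to 4 concern typical blocks, and in them $K$ depends only on $N,\alpha,c_\sigma,c_c,\delta$.

*Step 1: the paths.* In a typical block $\|m\|$ and $\operatorname{tr}Z$ are bounded. By Eq. (6), $\Pi_t\le(1-c)^t\Pi_0+\Pi_*/2$ for a suitable constant $\Pi_*$. For large $T$ this gives $Q_1(T)\le Q_1(0)/4$. If $Q_1(0)\le1$, then $\Omega\le K$ throughout the block.

*Step 2: if $Q_1(0)\le1$, then $Q_2(T)\le(Q_2(0)-1)^+$.* Let $X=(\ln(w/w_*))^+$. Lemma 1(b) gives $\|g-Hm\|/h\le w+\varepsilon_1$, so Eq. (7) implies
$$X_{t+1}\le\big(X_t-\delta\|s_{t+1}\|^2/\mu+K\eta\big)^+ .\tag{10}$$
If $t\ge1$ and $X_t>0$, then $\|m_t\|\ge m_*/2$, and the path update gives $\|s_t\|^2+\|s_{t+1}\|^2\ge\mu c_\sigma m_*^2/8$. In that case apply Eq. (10) at times $t-1$ and $t$. If $X_t=0$, apply it at time $t$ only. With $\kappa=\delta c_\sigma m_*^2/16$ and $\eta$ small, both cases give $X_{t+1}\le\max(X_{t-1}-\kappa,1/2)$. Hence
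$$X_t\le\max\big(X_0+1-\kappa\lfloor t/2\rfloor,\,1/2\big),$$
which proves the claim for large $T$. If also $Q_2(0)\le1$, then $w_t\le2w_*$ from a fixed time $t_1$ onwards. By Eq. (6), $t_1$ can be increased so that also $\Pi_t\le K\varepsilon'$ for $t\ge t_1$.

*Step 3: if $Q_1(0),Q_2(0)\le1$, then $Q_3(T)\le(Q_3(0)-1)^+$.* For $t\ge t_1$, the matrix $G$ is within $K\varepsilon'\eta$ of $(1-\eta)I+\eta\bar Z(0,H)$. This is where $c_1\le2\eta/\mu$ is needed. By Eq. (5),
$$|\Delta Y+\eta\Gamma|+|\Delta L-\eta\bar\nu|+|\Delta B-\tau+\eta\bar\nu|\le K\varepsilon'\eta.\tag{11}$$
Consequently $Y_{t+1}\le\max(Y_t-\eta\Gamma_*/2,\,2y)$ for $t\ge t_1$, while $|\Delta Y|\le K\eta$ before. This proves the claim for large $T$. If also $Q_3(0)\le1$, then $Y_t\le2y$ from a time $t_2\ge t_1$ onwards that does not depend on $T$.

*Step 4: settled states.* Call a state *settled* if $Q_1,Q_2,Q_3\le1$, and let the block start in such a state. By Eq. (11), for large $T$,
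$$|L_T-L_0-\gamma T|\le K\eta t_2+(\varepsilon\nu/8+K\varepsilon')\eta T\le\varepsilon\gamma T/2 .$$

Suppose in addition that $B_0\ge B_*$. The component of $g$ along $\hat k$ is $he^{-B}$, and $B_t\ge B_*-KT$. For large $B_*$, Lemma 1(a) and (b) thus give $|\bar m\cdot\hat k|\le\varepsilon_1$ throughout the block. For $t\ge t_2$ it follows that $\|m\|^2\le K(\|H\bar m\|^2/h^2+\varepsilon_1^2)$. On the other hand, Eq. (7) and Lemma 1(b) give
$$w_{t+1}^2\le w_t^2-\|H\bar m\|^2/h^2+K\varepsilon'\eta .$$
Summation yields $\sum_{t_2\le t<T}\|m_t\|^2\le K(1+\varepsilon'\eta T)$. By Eq. (6), $\sum_{t<T}\tau_t\le K(1+t_2+\varepsilon'\eta T)$. Equation (11) now shows that, for large $T$,
$$B_T-B_0\le K(1+t_2+\varepsilon'\eta T)-\gamma(T-t_2)/2\le-1 .$$

In a typical block from a settled state, $U$ does not increase. Either $V$ decreases by at least one, or $B_0<B_*$ and $V_T$ is bounded by a constant $V_*$. This proves Eqs. (8) and (9) for such blocks.

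*Step 5: all other blocks.* By Eqs. (5) to (7), in any block the increments of $Q_2$, $Q_3$, $Q_4$ and the quantity $|L_T-L_0-\gamma T|$ are at most $K(Q_1(0)+\Xi)$. Also, $Q_1(T)\le Q_1(0)/4+K\Xi$. In a typical block, $\Xi$ can be replaced by $T$.

Consider a typical block from a state that is not settled, and let $i$ be the first index with $Q_i(0)>1$. By Steps 1 to 3, no $Q_j$ with $j<i$ increases, and $Q_i$ decreases by at least $3(1+Q_1(0))/8$. Choosing $a_3$, then $a_2$, and then $a_1$ large therefore ensures
$$U_T-U_0+(Q_4(T)-Q_4(0))^++|L_T-L_0-\gamma T|+1\le\xi .$$
For large $a_1$ and $K_*$, the same inequality holds for all atypical blocks, because $-3a_1Q_1(0)/4$ absorbs all terms proportional to $Q_1(0)$. It implies Eqs. (8) and (9). ∎

### 3.3. Proof of Theorem 1

Constants may now depend on those of Lemma 3. Since $\mu W$ has a $\chi^2_{N\lambda}$ distribution, each fixed exponential moment of $\Xi$ stays bounded as $\lambda\to\infty$. By Lemma 1(a), the probability of an atypical block tends to zero uniformly in the state. For large $\lambda$, the Cauchy–Schwarz inequality thus gives
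$$\ln\mathrm E[e^\xi\mid\text{past}]\le\min(1/4,\,\varepsilon\gamma T/2).\tag{12}$$
Equation (8) then implies $\mathrm E[e^{V_{nT}}]\le2^{-n}e^{V_0}+3e^{V_*}$.

For $j\le t$ put
$$J_{j,t}=\big(|L_t-L_j-\gamma(t-j)|-\varepsilon\gamma(t-j)\big)^+.$$
If $j$ and $t$ are multiples of $T$, summing Eq. (9) and using Eq. (12) gives $\mathrm E[e^{J_{j,t}}]\le1+\mathrm E[e^{V_j}]$. Within the block that starts at time $nT$, both $V_t$ and $|L_t-L_{nT}|$ are at most $K(V_{nT}+\Xi)$. By Hölder's inequality there is thus $\theta>0$ such that
$$\mathrm E\big[e^{\theta(V_j+W_j+J_{j,t})}\big]\le K\big(1+2^{-j/T}e^{V_0}\big)\qquad\text{for all }j\le t.\tag{13}$$
Markov's inequality and a union bound over $(j,t)$ provide a random variable $\Lambda\ge0$ such that, with $\Lambda_t=1+\Lambda+\ln(t+1)$,
$$\Pr[\Lambda>u]\le Ke^{V_0-\theta u},\qquad V_j+W_j+J_{j,t}\le K\Lambda_t\quad\text{for all }j\le t.\tag{14}$$
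Taking $j=0$ proves (a).

For (b), note that $\ln h=L+2B$, that $-Q_2\le B\le Q_4$, and that $S=h(1+w)$. Each nonzero eigenvalue of $H$ lies between $he^{-Y}/K$ and $h$. The logarithms of $h$, of $S$, and of these eigenvalues are therefore within $K(1+V)$ of $L$.

By Eq. (14), $L_j\le L_t-\gamma(t-j)/2+K\Lambda_t$. One step changes $R$ by at most $\sqrt{hW/q}$ and $f$ by at most $S(1+W)$. Summation gives the bound on $|f(x_t)|$, as well as
$$r_t\le r_0\exp\big((L_t-L_0)/2+K\Lambda_t\big),\tag{15}$$
where the exponent is nonnegative.

Conversely, $m$ is one of $\binom\lambda\mu$ averages, each of which is normal with covariance matrix $I/\mu$. The conditional probability that $R'\le t^{-2}\sqrt{h/q}$ in step $t$ is thus $O(t^{-2})$, with a constant that depends on $\lambda$. The Borel–Cantelli lemma gives the lower bound on $R_t^2$. Finally, $he^{-B}=1/\|k\|\le\|Ae_1\|\le\|g\|+qr^2$. This proves (b).

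For (c), put $\epsilon_j=\mathrm{err}_j(1+\sqrt{W_j})$. Then $F(m_j)\ge F(\bar m_j)-KS_j\epsilon_j$, and by Lemma 1(b),
$$f(x_t)\ge f(x_0)+F_{t-1}(\bar m_{t-1})-K\sum_{j<t}S_j\epsilon_j .\tag{16}$$
By Eq. (13), for large $t$ the sum $V_{t-1}+J_{t-1,t}$ is below a constant with probability at least $1-\varepsilon/2$. In that event $w_{t-1}\ge e^{-B_{t-1}}$ is bounded away from zero. Lemma 1 and compactness then give $F_{t-1}(\bar m_{t-1})\ge3c_*e^{L_t}$, where $c_*>0$ depends neither on $\lambda$ nor on the initial state.

Furthermore, $S_je^{-L_t}\le\exp(K(1+V_j)+J_{j,t}-\gamma(t-j)/2)$. For small $\theta'>0$, subadditivity of $u\mapsto u^{\theta'}$, the Cauchy–Schwarz inequality, and Eq. (13) show that
$$\limsup_{t\to\infty}\mathrm E\Big[\Big(e^{-L_t}\sum_{j<t}S_j\epsilon_j\Big)^{\theta'}\Big]\le K\sup_j\mathrm E[\epsilon_j]^{\theta'}.$$
By Lemma 1(a), the right hand side tends to zero as $\lambda\to\infty$. For large $\lambda$ and $t$, the term subtracted in Eq. (16) thus exceeds $c_*e^{L_t}$ with probability at most $\varepsilon/2$. As $f(x_0)e^{-L_t}\to0$, the first claim in (c) follows.

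From every state, then, $f(x_t)\ge c_*e^{L_t}$ holds infinitely often with probability at least $1-\varepsilon$. By Lévy's law that probability is one. ∎

## 4. The CMA-ES on the Noisy Parabolic Ridge

Along the runs of Theorem 1, noise of strength $\zeta(1+R^\beta)$ would have $\vartheta_t=\exp((\beta/2-1)L_t+O(\ln t))$. This section shows that $\beta=2$ is indeed the threshold. Except in Section 4.2, the restrictions of Theorem 1 are not imposed. Constants may depend on all parameters.

A run *converges prematurely* if $x_t$ converges and $\|A_t\|$ tends to zero geometrically fast. A nonnegative sequence *fades* if, for every $M$, it tends to zero along the times with $\|s_t\|\le M$. Equation (2) gives
$$\sum_{j=n}^t\|s_j\|^2\le K\Big(\|s_n\|^2+\sum_{j=n}^{t-1}W_j\Big).\tag{17}$$
Hence there is a constant $M_0$ such that, almost surely, $\|s_t\|\le M_0$ infinitely often. A bounded sequence that fades is eventually below $u(1+\|s_t\|^2)$ for every $u>0$. By Eq. (17), its Cesàro means tend to zero.

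### 4.1. Premature Convergence

LEMMA 4. *Let the noise be regular. For every $M$, the probability of premature convergence is bounded away from zero over all initial states with $\|s\|\le M$ and $\vartheta\ge1/M$. Consequently, almost surely, the run converges prematurely or $\vartheta_t$ fades.*

*Proof.* The second claim follows from the first by Lévy's law. The first is proved in three steps.

*Step 1: blind selection.* Consider the process that selects by the $z_\epsilon^{(i)}$ alone, started with $\|s_0\|\le1$. Its selected vectors are independent and standard normal. Thus $s_t$ is a Gaussian autoregression with standard normal stationary law, and $t^{-1}\ln(\sigma_t/\sigma_0)\to0$ almost surely, uniformly in $s_0$.

Let $b=(1-c_c)^2$, and let $a\neq0$ be a vector. Then
$$\mathrm E[(a\cdot p')^2]=b(a\cdot p)^2+(1-b)a^{\mathrm T}Ca,\qquad\mathrm E[a^{\mathrm T}C'a]=(1-c_1)a^{\mathrm T}Ca+c_1\mathrm E[(a\cdot p')^2].$$
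It follows that
$$\mathcal M=a^{\mathrm T}Ca+\frac{c_1b}{1-b}(a\cdot p)^2$$
is a positive martingale. The law of $\mathcal M'/\mathcal M$ is nondegenerate. It depends on the state only through $\sqrt{c_1}\,a\cdot p/\sqrt{a^{\mathrm T}Ca}\in[-1,1]$, and does so continuously. By strict concavity and compactness, $\mathrm E\sqrt{\mathcal M'/\mathcal M}$ is bounded by a constant smaller than one.

Apply this to the columns $a$ of $C_0^{-1/2}$, and use Markov's inequality and union bounds. There are $K$ and $\kappa>0$, independent of the state, such that with probability at least $1/2$, for all $t$ and $i\ne j$,
$$\|A_0^{-1}A_t\|\le Ke^{-\kappa t},\qquad\|z_t^{(i)}\|+|z_{\epsilon,t}^{(i)}|\le K(t+1),\qquad|z_{\epsilon,t}^{(i)}-z_{\epsilon,t}^{(j)}|\ge\frac1{K(t+1)^2}.\tag{18}$$
On this event the blind process converges prematurely, and $\|A_0^{-1}(x_t-x_0)\|\le K$.

*Step 2: coupling.* Suppose that, for a small $u>0$, the initial state satisfies
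$$\|s\|\le1,\qquad\|PA\|\le uR,\qquad S\le u\,\sigma_\epsilon(R).\tag{19}$$
On the event (18), $R_t\ge R_0/2$ for all $t$, and every offspring $y$ at time $t$ has
$$\big|\|Py\|/R_t-1\big|\le Ku(t+1)e^{-\kappa t},\qquad|f(y)-f(x_t)|\le Ku\,\sigma_\epsilon(R_0)(t+1)^2e^{-\kappa t}.$$
By regularity, its measured fitness is $f(x_t)+\sigma_\epsilon(R_t)(z_\epsilon+\iota)$ with $|\iota|\le Ku(t+1)^2e^{-\kappa t}$. For small $u$ this is less than half the gap in Eq. (18), for all $t$. By induction, the actual run coincides with the blind one on the event (18).

*Step 3: reaching the set (19).* Start with $\|s_0\|\le M$ and $\vartheta_0\ge1/M$. A top right singular vector $z_*$ of $PA_0$, of unit length and suitable sign, has $\|Px_0+PA_0z_*\|\ge r_0/\sqrt{2N}$.

Suppose that all $\lambda$ mutation vectors equal $z_*$ in the first step and vanish afterwards. Then both paths decay, $C_t\preceq KC_0$, and $\sigma_t\le K\sigma_0e^{-t/(2D)}$, with $K$ depending on $M$. The same holds over any fixed number of steps if the mutation vectors are merely close to these values, with a tolerance that is uniform over the initial states considered. For any $u'>0$, the run thus reaches, with probability bounded away from zero, a state with
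$$\|s\|\le1,\qquad\|A_0^{-1}A\|\le u',\qquad\|A_0^{-1}(x-x_0)-z_*\|\le u'.$$
For small $u'$, that state has $R\ge r_0/K$, $\|PA\|\le u'r_0$, and $S\le3u'S_0\le Ku'\sigma_\epsilon(R)$. It therefore satisfies Eq. (19). ∎

### 4.2. Subquadratic Noise Strength

THEOREM 2. *Let the parameters be as in Theorem 1, and let the noise be regular with exponent $\beta<2$. From every initial state, almost surely exactly one of the following occurs, and each has positive probability.*

*(i) The run converges prematurely.*

*(ii) Noise changes the selected set only finitely often, and the almost sure assertions of Theorem 1 hold.*

*If $\sigma_\epsilon$ is multiplied by a factor that tends to zero, then the probability that noise never changes the selected set tends to one.*

*Proof.* Evaluate $\vartheta_t$ and $\omega_t$ along the noise-free run. By regularity and Eqs. (14) and (15),
$$\vartheta_t\le\vartheta_0\exp\big(-(1-\beta/2)\gamma t/2+K\Lambda_t\big).$$
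Lemma 2 gives $\sum_t\omega_t\le K\vartheta_0^{1/3}e^{K\Lambda}<\infty$. The noisy and noise-free runs agree until noise first changes the selected set. Stopping before the partial sums exceed $u$ shows that the probability of any change is at most $u+\Pr[\sum_t\omega_t>u]$. Hence:

(∗) The probability of any change tends to zero as $\vartheta_0\to0$, uniformly over initial states with bounded $V_0$.

This proves the last assertion.

By the conditional Borel–Cantelli lemma, only finitely many changes occur along the noise-free run. Given all mutation vectors, these changes are independent events, each of probability less than one. Their probabilities are thus summable, and with positive probability none occurs. So (ii) has positive probability, and by Lemma 4 so does (i). A run with finitely many changes coincides, from some time on, with a noise-free run. Theorem 1 then applies and excludes (i).

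It remains to consider runs that do not converge prematurely. By Lemmas 4 and 2, $\vartheta_t$ and $\omega_t$ fade along such a run. By the strong law for martingales, the steps in which noise changes the selected set have density zero.

Lemma 3 holds for any selection. A block can be atypical only if it contains a change, or if noise-free selection at one of the states visited would have $\mathrm{err}>\varepsilon_1$. Blocks of the first kind have density zero. By the Cauchy–Schwarz inequality, they contribute nothing to the long run average of $\xi$. By the estimate behind Eq. (12) and the strong law, those of the second kind contribute at most $1/4$.

As $V\ge0$, Eq. (8) now implies that $V_{nT}\le V_*+1$ for infinitely many $n$. At those times $\|s\|$ is bounded, so $\vartheta$ tends to zero along them. By (∗) and Lévy's law, the number of changes is almost surely finite. ∎

### 4.3. Orientation of the Covariance Matrix

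Under stronger noise, a run can avoid premature convergence only if its lateral extent stays much smaller than in Theorem 1. Selection is then nearly axial. This section shows that nearly axial selection cannot align $C$ with the ridge axis.

Let $\Sigma$ be the leading $2\times2$ block of $C$, and write its Cholesky factor as
$$\operatorname{chol}\Sigma=\sqrt{C_{11}}\begin{pmatrix}1&0\\ b&\rho\end{pmatrix},\qquad\text{so that}\qquad\frac{C_{22}}{C_{11}}=b^2+\rho^2.$$
The matrix $\hat O=(\operatorname{chol}\Sigma)^{-1}(e_1,e_2)^{\mathrm T}C^{1/2}$ has orthonormal rows. The vectors $\hat z^{(i)}=\hat Oz^{(i)}$ are thus standard normal in $\mathbb R^2$, and axial selection picks those with the largest first components.

Put $\hat m=\hat Om$, $\hat Z=\hat OZ\hat O^{\mathrm T}$, $\pi=\hat Ov$, and $\kappa_c=\sqrt{c_c(2-c_c)}$. The update becomes
$$\tilde\pi=(1-c_c)\pi+\kappa_c\sqrt\mu\,\hat m,\qquad\hat G=(1-\eta)I+c_1\tilde\pi\tilde\pi^{\mathrm T}+c_\mu\hat Z,\qquad\pi'=(\operatorname{chol}\hat G)^{-1}\tilde\pi,$$
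$$b'=b+\rho\,\hat G_{12}/\hat G_{11},\qquad\rho'=\rho\,\sqrt{\det\hat G}\big/\hat G_{11}.\tag{20}$$
If $c_1=0$, the path has no effect and is omitted. Otherwise $\pi$ lies in the disc $c_1\|\pi\|^2\le1$. In both cases $(1-\eta)I\preceq\hat G\preceq K(1+W)I$.

Under axial selection, $\pi_t$ is a Markov chain, and it satisfies Doeblin's condition. To see this, note that the selected vectors, taken in random order, have a positive continuous joint density. Fix their deviations from $\hat m$ within a bounded set. The smooth map $\hat m\mapsto\pi'$ vanishes where $\tilde\pi=0$, and its derivative there is the invertible matrix $\kappa_c\sqrt\mu(\operatorname{chol}\hat G)^{-1}$. By compactness, the law of $\pi'$ dominates a fixed multiple of Lebesgue measure on a fixed disc around zero.

The chain is therefore uniformly ergodic [12, Chapter 16]. Let $\chi$ be the stationary mean of $\ln(\rho'/\rho)$. It depends only on $\mu,\lambda,c_1,c_\mu,c_c$. Summing the geometrically decaying deviations from that mean gives a bounded function $\psi$ such that, under axial selection,
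$$\mathrm E\big[\ln(\rho'/\rho)+\psi(\pi')-\psi(\pi)\mid\pi\big]=\chi.\tag{21}$$

LEMMA 5. *For every $\alpha_0>0$ there is $\varepsilon_0>0$ such that $\chi<0$ whenever $\alpha_0\le\mu/\lambda\le1/2-\alpha_0$ and $\eta\le\varepsilon_0c_c$.*

*Proof.* In this proof constants depend only on $\alpha_0$, and the chain is stationary. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

Given the $(\mu+1)$th largest first component, the selected ones are independent normal variables conditioned to exceed it. Hence $\mu\mathrm E[\hat m_1^2]\ge\mathrm E[\hat Z_{11}]$, and $\mathrm E[\hat Z_{11}]-1$ is a positive multiple of
$$\int u\,\varphi(u)^2\,\Phi(u)^{\lambda-\mu-1}(1-\Phi(u))^{\mu-1}\,du .$$
Pairing $u$ with $-u$ shows that the integral is positive for $\mu<\lambda/2$. Both $\mathrm E[\hat Z_{11}]-1$ and $\mathrm E[\hat m_1]$ also have positive limits if $\lambda\to\infty$ and $\mu/\lambda$ converges within the given range. Both are therefore at least some $e_0>0$. Moreover, $\hat Z_{11}$ has bounded moments, and the Gaussian Poincaré inequality gives $\operatorname{Var}(\sqrt\mu\,\hat m_1)\le1$.

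Suppose that $\chi\ge0$ along a sequence of settings with $\eta/c_c\to0$. By Eq. (20),
$$2\chi\le\mathrm E[\ln\hat G_{22}]-\mathrm E[\ln\hat G_{11}].$$
From $|\pi_1'|\le|\tilde\pi_1|/\sqrt{1-\eta}$ and stationarity, $\|\tilde\pi_1\|_{L^4}\le K\sqrt{\mu/c_c}$. For the second component,
$$\sqrt{1-\eta}\,|\pi_2'|\le\Big|\Big(1-\frac{c_1\tilde\pi_1^2}{\hat G_{11}}\Big)\tilde\pi_2-\frac{c_\mu\tilde\pi_1\hat Z_{12}}{\hat G_{11}}\Big| .$$
Given $\pi$ and all first components, the expression inside the modulus is normal. Its mean is at most $(1-c_c)|\pi_2|$ in modulus. Its standard deviation is at most $\kappa_c+2\eta|\tilde\pi_1|(\hat Z_{11}/\mu)^{1/2}$, which has $L^2$ norm $\kappa_c(1+o(1))$. Therefore
$$(\kappa_c^2-\eta)\,\mathrm E[\pi_2^2]\le\kappa_c^2(1+o(1)),$$
and so $\mathrm E[\tilde\pi_2^2]\le1+o(1)$. It follows that $\mathrm E[\ln\hat G_{22}]\le\mathrm E[\hat G_{22}]-1\le o(\eta)$. As $\chi\ge0$ and $\hat G_{11}\ge1-\eta$,
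$$\mathrm E[\ln\hat G_{11}]\le o(\eta),\qquad\mathrm E|\ln\hat G_{11}|\le K\eta.\tag{22}$$

Iterating backwards in time gives
$$\tilde\pi_1=\kappa_c\sqrt\mu\sum_{j\ge0}(1-c_c)^j\,\hat m_{1,-j}\,\Theta_j,\qquad\Theta_j=\prod_{i=1}^j\hat G_{11,-i}^{-1/2}.$$
Let $\pi^\circ$ be the same sum without the factors $\Theta_j$. As $|\Theta_j-1|\le(1-\eta)^{-j/2}|\ln\Theta_j|^{1/2}$, Eq. (22) implies
$$\mathrm E|\tilde\pi_1-\pi^\circ|\le K\sqrt{\mu c_c}\sum_j(1-c_c/2)^j\sqrt{j\eta}=o\big(\sqrt{\mu/c_c}\big).$$
The variable $\pi^\circ$ has mean at least $e_0\sqrt{\mu/c_c}$, variance at most one, and second moment at least $\mu\mathrm E[\hat m_1^2]\ge1+e_0$.

Pass to a subsequence on which $\mu/c_c$ either tends to infinity or is bounded. In the first case, $\tilde\pi_1\to\infty$ in probability. In the second, fourth moments are bounded and $\tilde\pi_1-\pi^\circ\to0$ in $L^2$. In either case there is $M$ such that eventually $\mathrm E[\min(\tilde\pi_1^2,M)]\ge1+e_0/2$. Using $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$,
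$$\mathrm E[\ln\hat G_{11}]\ge\mathrm E\ln\big(1+c_1(\min(\tilde\pi_1^2,M)-1)+c_\mu(\hat Z_{11}-1)\big)\ge\eta e_0/2-O(\eta^2).$$
This contradicts Eq. (22). For $c_1=0$, the same argument applies with the path terms omitted. ∎

The lemma covers the customary scalings $\mu\approx\lambda/4$, $c_c$ of order $1/N$, and $\eta=O(\mu/N^2)$, provided that $\mu=o(N)$ and $N$ is large.

THEOREM 3. *Let $\chi\ne0$, and let the noise be regular or absent. Then, almost surely, the sequence*
$$\big(r_t+r_t^2+\sigma_\epsilon(r_t)\big)\big/S_t$$
*does not fade. This remains true if Eq. (1) is replaced by any rule that determines $\sigma$ from the past.*

*Proof.* Consider the event that the sequence fades. By Lemma 2, $\omega_t^{\rm ax}$ then fades. Moreover, $|S-\|Ae_1\||\le Kr^2$ and $C_{22}/C_{11}\le r^2/\|Ae_1\|^2$, so $b_t^2+\rho_t^2$ fades as well.

By Eq. (21) and the Cauchy–Schwarz inequality, the increment of $\ln\rho_t+\psi(\pi_t)$ has conditional mean within $K\sqrt{\omega_t^{\rm ax}}$ of $\chi$. Its conditional variance is bounded. On the event considered, the strong law for martingales gives $t^{-1}\ln\rho_t\to\chi$. For $\chi>0$ this is a contradiction.

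Let $\chi<0$. It suffices to exclude $\liminf_t|b_t|=0$. For every $u>0$, the inequality
$$\sqrt{\omega_t^{\rm ax}}\le u(1+\|s_t\|^2)\tag{23}$$
holds for all large $t$ on the event considered.

*The slope $b$ freezes.* Start at a time $n$ with $u\|s_n\|^2\le1$, and let $t_*\le\infty$ be the first time $t\ge n$ at which Eq. (23) fails. There is a constant $K_0$ such that, with conditional probability at least $1/2$, both of the following hold for all $t>n$:

- $\sum_{j=n}^{t-1}(1+W_j)\le K_0(t-n)$;
- the martingale part of $\ln\rho+\psi(\pi)$ changes by at most $K_0+|\chi|(t-n)/4$ between times $n$ and $t$.

This follows from the strong law and from Kolmogorov's maximal inequality on dyadic time intervals. If $u$ is below a fixed constant, Eq. (17) then gives $\rho_t\le K\rho_ne^{\chi(t-n)/2}$ for $n\le t\le t_*$. Equation (20) yields
$$|b_t-b_n|\le K_1\rho_n\qquad(n\le t\le t_*),\tag{24}$$
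where $K_1$ does not depend on $u$.

*One step can separate $b$ from zero.* Suppose that $\|s\|\le M_0$, and let $\pm$ be the sign of $b$, taken as $+$ if $b=0$. Consider the event that all $\lambda$ mutation vectors lie within distance one of $\ell\,\hat O^{\mathrm T}(1,\pm1)^{\mathrm T}$, where $\ell$ is large. Its probability is positive and does not depend on the state.

On this event $\hat G_{11}\ge\ell^2/K$, whereas $a^{\mathrm T}\hat Ga\le K$ for $a=(\mp1,1)^{\mathrm T}$. Hence $\hat G_{12}/\hat G_{11}=\pm1+O(1/\ell)$ and $\det\hat G/\hat G_{11}\le K$. By Eq. (20), $|b'|\ge\rho/2$ and $\rho'\le K\rho/\ell$. Fix $\ell$ such that $|b'|\ge2K_1\rho'$. After such a step $\|s'\|$ is bounded by a constant, so $u$ can now be fixed with $u\|s'\|^2\le1$.

Let $\mathcal E_j$ be the event that Eq. (23) holds for all $t\ge j$ and that $\liminf_t|b_t|=0$. A separating step after time $j$, followed by Eq. (24), excludes $\mathcal E_j$. At each of the infinitely many times $t\ge j$ with $\|s_t\|\le M_0$, the conditional probability of $\mathcal E_j$ is thus below a constant smaller than one. By Lévy's law, every $\mathcal E_j$ is null. ∎

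### 4.4. Quadratic and Superquadratic Noise Strength

THEOREM 4. *Let $\chi\ne0$. Let the noise be regular, with $\sigma_\epsilon(R)\ge\zeta R^2$ for all $R\ge1$ and some $\zeta>0$. Then the following hold almost surely, for all $N\ge2$, $d$, $c_\sigma$, and $D$, and for every initial state.*

*(a) $\liminf_tS_t=0$.*

*(b) If $\sigma_\epsilon(0)>0$, the run converges prematurely.*

*Proof.* Premature convergence implies $S_t\to0$. Consider a run that does not converge prematurely. By Lemma 4, $\vartheta_t$ fades.

Suppose that $\liminf_tS_t>0$ or that $\sigma_\epsilon(0)>0$. In the latter case $1/S_t\le\vartheta_t/\sigma_\epsilon(0)$. In both cases, for every $M$, the sequence $S_t$ is bounded away from zero along the times with $\|s_t\|\le M$.

For every $u>0$, the assumptions on the noise provide $K_u$ such that $r+r^2\le u+K_u\sigma_\epsilon(r)$ for all $r\ge0$. The sequence in Theorem 3 therefore fades, and this has probability zero. ∎

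Part (a) applies to the purely quadratic and cubic models of [2], and rules out for them the behaviour found in Theorem 1. Part (b) applies as soon as an arbitrarily small uniform component is added to those models. Combining Lemma 5 with Theorems 2 and 4 gives the threshold.

COROLLARY 1. *In the setting of Theorem 1, let $\alpha<1/2$, let $\eta$ be sufficiently small, and let $\lambda$ be sufficiently large. Let $\sigma_\epsilon(R)=\zeta(1+R^\beta)$ with $\zeta>0$ and $\beta\ge0$. If $\beta<2$, then with positive probability*
$$\limsup_{t\to\infty}\frac1t\ln\max(f(x_t),1)\in\big[(1-\varepsilon)\eta\nu,\,(1+\varepsilon)\eta\nu\big].$$
*If $\beta\ge2$, then $x_t$ almost surely converges to a finite point.*

## 5. Conclusions and Outlook

For slow covariance learning, large populations, and damping proportional to $\mu$, the CMA-ES makes exponential progress on the parabolic ridge. The rate is close to $(c_1+c_\mu)\nu$, and to leading order it depends neither on the curvature of the ridge nor on the cumulation parameters. Adaptation is never complete. The covariance matrix keeps elongating, and the distance from the axis grows like the square root of the axial step length.

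That distance determines the effect of noise. Subquadratic noise can be outrun. Outrunning quadratic or stronger noise would require a search so narrow that the curvature of the ridge no longer affects selection. For $\chi\ne0$, the covariance matrix then fails to align with the axis, whichever step length rule is used.

Several questions remain open.

- Theorems 1 and 2 have not been proved for small populations or for the default damping, and the constants $\eta_0$ and $\lambda_0$ are not explicit.
- Theorem 4 does not cover the case $\chi=0$, and it does not bound the time until premature convergence. For weak quadratic noise, that time may be very long.
- The proof of Theorem 3 relies on the orientation of $C$ being learnt from rankings in which the axial components dominate. A strategy that devotes separate generations to purely lateral mutations is not subject to that argument, and it would be of interest to know whether it can sustain exponential progress under cubic noise.
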